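# Nonparametric Active Learning with Smooth Regression Functions: A Short Proof of the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article gives a short proof of Hanneke's theorem on the minimax rate of pool-based active learning under Hölder smoothness, Tsybakov noise and the strong density assumption. The learner reads the pool in order, and requests a label exactly when the nearby labels it already holds show no clear majority. One exponential moment bound and one double count then control both the number of requests and the excess risk. The argument also removes the logarithmic factors from the theorem. A proof of the matching lower bound is included.

**AMS 2000 subject classifications:** Primary 62L05, 68Q32, 62H30; secondary 62C20, 62G08.

**Keywords and phrases:** active learning, selective sampling, minimax rate, Hölder class, Tsybakov noise, classification.

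## 1. Introduction

An active learner sees a pool of unlabeled points and may ask for the labels of $n$ of them, one after another. Hanneke [11] determined, up to logarithmic factors, how fast the excess risk of such a learner can decrease under the nonparametric assumptions of Audibert and Tsybakov [1]. His algorithm chooses seed points, runs a truncated sequential test on the neighbors of each seed, and extends the results by a nearest neighbor rule. Its analysis takes nine lemmas and a finite-sample law of the iterated logarithm.

The purpose of the present work is to obtain the theorem with much less. We go through the pool once. At each point we attempt a prediction from the labels collected so far, and we request the label if the attempt is inconclusive. Call a round a *miss* if it does not produce the optimal prediction. Every request is a miss. Each new point is also an independent test of the current predictor, so the misses measure the risk as well. It is therefore enough to count misses. Unless the label noise is unusual, they cannot pile up where the regression function is far from zero, and a comparison of probability masses bounds their number.

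We never have to show that a neighborhood contains enough points of the pool, that a set of points covers the support, or that estimates are accurate everywhere at once. The only probability inequalities needed for the upper bound on the expected excess risk are Hoeffding's lemma, Markov's inequality and a union bound over radii.

## 2. Main Results

Let $P$ be a distribution on $\mathbb R^d\times\{-1,1\}$ with marginal $P_X$. Write $\eta(x)=\mathbb E[Y\mid X=x]$ and $f^\star=\operatorname{sign}(\eta)$, where $\operatorname{sign}(0)=1$. The excess risk of a classifier $f$ is

$$\mathcal E(f)=P(f(X)\ne Y)-P(f^\star(X)\neq Y)=\int|\eta|\,\mathbb 1[f\ne f^\star]\,\mathrm dP_X .$$

The data are $u$ independent pairs $(X_i,Y_i)$ with law $P$. An active learning algorithm with budget $n$ observes $X_1,\dots,X_u$, sequentially requests at most $n$ of the labels, and returns a classifier $\hat f_{n,u}$. The assumptions are those of [11].

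**Hölder smoothness assumption** With $\beta\in(0,1]$ and $L\ge1$, we have $|\eta(x)-\eta(x')|\le L\|x-x'\|^\beta$ for all $x,x'$.

**Strong density assumption** With $\mu_{\min},c_0,r_0\in(0,1]$, the marginal has a density $p$ that is at least $\mu_{\min}$ on $\operatorname{supp}(p)=\{p>0\}$. This set fills at least a fraction $c_0$ of the volume of every Euclidean ball of radius at most $r_0$ centered in it.

**Tsybakov's noise assumption** With $a\ge1$ and $\alpha\in(0,1)$, we have $P_X(|\eta|\le t)\le At^\theta$ for all $t>0$, where $A=a^{1/(1-\alpha)}$ and $\theta=\alpha/(1-\alpha)$.

Let $\mathcal P(\xi)$ be the class of distributions satisfying these assumptions with parameters $\xi=(\beta,L,\mu_{\min},c_0,r_0,a,\alpha)$. Define

$$\mathcal M(n,u)=\inf\sup_{P\in\mathcal P(\xi)}\mathbb E\,\mathcal E(\hat f_{n,u}),$$

the infimum being over all active learning algorithms. Throughout, $c$, $C$ and $C_1$ are positive constants depending only on $\xi$ and $d$, and $C$ may change from line to line.

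**Theorem 1.** *Let $\xi$ satisfy $\frac{\alpha}{1-\alpha}\le\frac d\beta$.*

*(i) For every $n\in\mathbb N$ and every integer $u\ge n^{\frac{(2\beta+d)(1-\alpha)}{(2\beta+d)(1-\alpha)-\alpha\beta}}$,*

$$\mathcal M(n,u)\le C\,n^{-\frac{\beta}{(2\beta+d)(1-\alpha)-\alpha\beta}}.$$

*(ii) Suppose also that*

$$c_0\le(24\sqrt d)^{-d}\min\{1,A(L/2)^{d/\beta}\}.\tag{1}$$

*Then, for all sufficiently large $n$,*

$$\inf_{u\in\mathbb N}\mathcal M(n,u)\ge c\,n^{-\frac{\beta}{(2\beta+d)(1-\alpha)-\alpha\beta}}.$$

Part (i) is the assertion proved in [11], here with no logarithmic factor in either the risk or the pool size. It also has a high-probability form (Section 5.2). For $\varepsilon,\delta\in(0,1/2)$, excess risk at most $\varepsilon$ is achievable with probability at least $1-\delta$ whenever

$$n\ge C\Big(\frac1\varepsilon\Big)^{2-3\alpha+\frac d\beta(1-\alpha)}\log\frac1\delta
\qquad\text{and}\qquad
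u\ge C\Big(\frac1\varepsilon\Big)^{2-2\alpha+\frac d\beta(1-\alpha)}\log\frac1\delta .\tag{2}$$

Theorem 2 of [11] gives this guarantee for its own algorithm, with $\log^2\frac1{\varepsilon\delta}$ and $\log\frac1{\varepsilon\delta}$ in place of the two factors $\log\frac1\delta$.

The lower bound is due to Minsker [16]. It is quoted in [11] with no condition such as (1), but some condition on the constants is necessary. For example, take $d=2$, $\beta=L=\mu_{\min}=a=1$, $\alpha=2/3$, $c_0=2/5$ and $r_0=1/10$. This class is nonempty: it contains the uniform marginal on a disc of unit area with $\eta\equiv1$. For any of its members and any $x\in\operatorname{supp}(p)$, the mass of the disc of radius $r_0$ about $x$ is at least $\frac25\pi r_0^2$ and at most $(|\eta(x)|+r_0)^2$. Hence $|\eta(x)|>1/100$, and a passive majority vote within distance $1/200$ already has exponentially small excess risk. Condition (1) excludes such degenerate classes, and it can be met for any values of the other six parameters.

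## 3. Relation to Prior Work

Audibert and Tsybakov [1] showed that the passive minimax rate is $n^{-\beta/((2\beta+d)(1-\alpha))}$. From them we take the technique of integrating a pointwise tail bound over level sets of $|\eta|$. Minsker [16] proved the active lower bound, and a nearly matching upper bound under a further assumption on $\eta$. Section 5.3 uses a piecewise constant version of his construction. Hanneke [11] proved the upper bound without the further assumption, and Njike and Siebert [17] carried his approach over to a smoothness condition defined through $P_X$. The mass comparison in our Lemma 4 is a relative of the packing argument in [11, Lemma 10], and of the analysis of zooming for bandits [12].

The simplest earlier route to this rate that we know of is that of Locatelli, Carpentier and Kpotufe [14]; see also [13]. It repeatedly samples and subdivides the undecided cells of a dyadic partition. It also treats higher-order and unknown smoothness, which we do not. Such an analysis needs confidence intervals valid in all cells simultaneously, control of the surviving cells from one depth to the next, and a calculation of the depth at which the budget runs out. Moreover, the learner there may draw labels at any point it chooses, and the density assumption is imposed on the cells. To reach Theorem 1(i) in this way, one must also show that the pool supplies enough points at each depth, and handle cells that meet the support in a sliver. The proof below needs none of these steps, and it avoids the logarithmic factors in the bounds of [11, 13, 14, 16, 17]. Dasgupta and Freund [7] give a multiscale method for pools which is designed to work without smoothness assumptions, and is correspondingly more elaborate.

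The components of our method have well-known sources. Requesting a label only when the prediction is in doubt goes back to Cohn, Atlas and Ladner [6]. Bounding regret and requests together, with the rounds of small margin counted separately, is familiar from selective sampling with linear models [5, 8]. The final vote is an online-to-batch conversion [4, 9]. Our local predictor resembles the adaptive nearest neighbor rule of Balsubramani, Dasgupta, Freund and Moran [3], which enlarges a neighborhood until its majority is significant and otherwise abstains. Confidence levels that vary with the scale were used to remove logarithms from bandit bounds in [2, 18]. The contribution here is to combine these ideas so that the theorem reduces to a single count.

## 4. Active Learning with Local Votes

Put $D=d/\beta$ and $\kappa=2+D-\theta$. The hypothesis of Theorem 1 reads $\theta\le D$, so $\kappa\ge2$. In this notation the rate is $n^{-(1+\theta)/\kappa}$ and the pool size is $n^{(2+D)/\kappa}$.

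We measure distances by $\Delta(x,x')=L\|x-x'\|^\beta$, which is a metric because $\beta\le1$. Then $\eta$ is $1$-Lipschitz. Let $\mathrm B(x,t)$ denote the closed $\Delta$-ball. For $t\le 1$ it contains the Euclidean ball of radius $r_0(t/L)^{1/\beta}\le r_0$ about $x$. Therefore

$$P_X(\mathrm B(x,t))\ge b\,t^D\qquad\text{for } x\in\operatorname{supp}(p),\ 0<t\le1,\tag{3}$$

where $b=\mu_{\min}c_0v_dr_0^dL^{-D}$ and $v_d$ is the volume of the Euclidean unit ball. The upper bound uses the strong density assumption only through (3).

### 4.1. *The* Scan *Subroutine*

The subroutine has one parameter $\gamma\in(0,1]$, and reads one new point per round. Define radii and thresholds by

$$t_j=4^j\gamma,\qquad h_j=2^{-j}/\gamma,\qquad j=0,1,2,\dots$$

Let $N_{ij}(x)$ be the number of labels requested before round $i$ at points of $\mathrm B(x,t_j)$, and let $S_{ij}(x)$ be their sum. The *local vote* $g_i(x)$ is the sign of $S_{ij}(x)$ for the smallest $j$ such that

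$$|S_{ij}(x)|>2t_jN_{ij}(x)+h_j.\tag{4}$$

If there is no such $j$, then $g_i(x)=0$. Only the finitely many $j$ with $t_j<1/2$ can satisfy (4).

> **Subroutine:** Scan$(\gamma)$
> **Input:** A block of $m=\lceil\gamma^{-2-D}\rceil$ pool points, renumbered $X_1,\dots,X_m$
>
> 1. For $i=1,\dots,m$: request $Y_i$ if $g_i(X_i)=0$.
> 2. Return $\operatorname{sign}(g_1+\dots+g_m)$.

### 4.2. *Enforcing the Budget*

We will bound the number of requests made by Scan in expectation. To respect a fixed budget, we abandon a run that becomes too expensive and start afresh with $\gamma$ doubled. The runs use disjoint blocks of the pool, fixed in advance.

> **Algorithm:** ActiveScan
> **Input:** Label budget $n$
>
> For $k=1,2,\dots$, with $\gamma_k=2^kn^{-1/\kappa}$:
> 1. If $\gamma_k>1$, return the constant classifier $1$.
> 2. Run Scan$(\gamma_k)$ on block $k$, abandoning it if it is about to exceed $2^{-k}n$ requests.
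> 3. If the run was completed, return its output.

## 5. Analysis

Theorem 1(i) is a consequence of the following statement.

**Theorem 2.** *Suppose $\theta\le D$ and $P\in\mathcal P(\xi)$. For every $n\in\mathbb N$,* ActiveScan *requests at most $n$ labels, uses at most $n^{(2+D)/\kappa}$ pool points, and returns a classifier $\hat f$ with $\mathbb E\,\mathcal E(\hat f)\le Cn^{-(1+\theta)/\kappa}$.*

### 5.1. *Proof of Theorem 2*

The three lemmas below concern one uninterrupted run of Scan$(\gamma)$. Write $s_i=|\eta(X_i)|$ and $\sigma_i=f^\star(X_i)$, and abbreviate $N_{ij}=N_{ij}(X_i)$ and $S_{ij}=S_{ij}(X_i)$. Round $i$ is a *miss* if $g_i(X_i)\ne\sigma_i$. It is *typical* if

$$\sigma_iS_{ij}\ge(s_i/2-2t_j)N_{ij}-h_j\qquad\text{for all } j\ge0.\tag{5}$$

**Lemma 3.** *Given $X_1,\dots,X_m$, round $i$ is atypical with probability at most $e^{-2\sqrt{s_i/\gamma}}$.*

*Proof.* Condition on $X_1,\dots,X_m$, fix $j$, and put $\lambda=s_i+2t_j$. If $X_l\in\mathrm B(X_i,t_j)$, then $\sigma_iY_l$ takes values $\pm1$ and has mean at least $s_i-t_j$. Hoeffding's lemma gives

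$$\mathbb E\,e^{-\lambda\sigma_iY_l}\le e^{-\lambda(s_i-t_j)+\lambda^2/2}=e^{-\lambda(s_i/2-2t_j)}.$$

The labels are independent, and whether $Y_l$ is requested is determined by $Y_1,\dots,Y_{l-1}$. Integrating out $Y_{i-1},\dots,Y_1$ in turn therefore yields

$$\mathbb E\exp\big(\lambda\,[(s_i/2-2t_j)N_{ij}-\sigma_iS_{ij}]\big)\le1 .$$

By Markov's inequality, (5) fails at $j$ with probability at most $e^{-\lambda h_j}$. Now

$$\lambda h_j=(2^{-j}s_i/\gamma+2^j)+2^j\ge2\sqrt{s_i/\gamma}+2^j,$$

and $\sum_{j\ge0}e^{-2^j}<1$. Summing over $j$ proves the lemma. □

**Lemma 4.** *Almost surely, for every $j\ge0$, at most $C\,8^{-j}\gamma^{-\kappa}$ typical misses have $10t_j<s_i\le40t_j$.*

*Proof.* Let $I$ be the set of these rounds, and write $t=t_j$ and $h=h_j$. We may assume that $I$ is nonempty. Then $t<1$, and $h/t=2^j/t^2\ge1$.

Take $i\in I$. By (5), no radius can satisfy (4) with sign $-\sigma_i$. Since round $i$ is a miss, it follows that $g_i(X_i)=0$, so $Y_i$ is requested and $\sigma_iS_{ij}\le2tN_{ij}+h$. On the other hand, (5) and $s_i>10t$ give $\sigma_iS_{ij}\ge3tN_{ij}-h$. Hence $N_{ij}\le2h/t$.

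Consider the balls $\mathrm B(X_i,t/2)$, $i\in I$. If several of them share a point, and $i$ is the latest of their rounds, then all the other centers are counted in $N_{ij}$. So no point lies in more than $1+2h/t\le3h/t$ of the balls. Each ball is contained in $\{|\eta|\le41t\}$, and by (3) it almost surely has mass at least $b(t/2)^D$. Adding up the masses gives

$$|I|\,b\,(t/2)^D\le\frac{3h}{t}\,P_X(|\eta|\le41t)\le\frac{3h}{t}\,A(41t)^\theta .$$

The claim follows, since $h/t=8^{-j}\gamma^{-2}$ and $t^{\theta-D}\le\gamma^{\theta-D}$. □

**Lemma 5.** *For some $C_1\ge1$,* Scan$(\gamma)$ *makes at most $C_1\gamma^{-\kappa}$ requests in expectation, and its output has expected excess risk at most $C_1\gamma^{1+\theta}$.*

*Proof.* Let $W$ be the sum of $\gamma+s_i$ over all misses $i$. In expectation, at most $mA(10\gamma)^\theta$ rounds have $s_i\le10\gamma$. Every other round has $10t_j<s_i\le40t_j$ for some $j$. By Lemma 3, the expected number of atypical rounds in that range is at most $mA(40t_j)^\theta e^{-2^j}$. Lemma 4 counts the typical misses. Thus

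$$\mathbb EW\le11\gamma\,mA(10\gamma)^\theta+\sum_{j\ge0}41t_j\Big(mA(40t_j)^\theta e^{-2^j}+C\,8^{-j}\gamma^{-\kappa}\Big).$$

Since $t_j=4^j\gamma$ and $m\gamma^\theta\le2\gamma^{-\kappa}$, the series converges and $\mathbb EW\le C\gamma^{1-\kappa}$.

Every request is a miss, so there are at most $W/\gamma$ requests. This proves the first claim.

Wherever the output $f$ differs from $f^\star$, so do at least half of $g_1,\dots,g_m$. Since $X_i$ is independent of $g_i$,

$$\mathbb E\,\mathcal E(f)\le\frac2m\sum_{i=1}^m\mathbb E\int|\eta|\,\mathbb 1[g_i\ne f^\star]\,\mathrm dP_X=\frac2m\sum_{i=1}^m\mathbb E\big[s_i\mathbb 1[g_i(X_i)\ne\sigma_i]\big]\le\frac{2\,\mathbb EW}m\le C\gamma^{1+\theta}.\qquad\square$$

It remains to account for the restarts.

*Proof of Theorem 2.* The algorithm makes at most $\sum_{k\ge1}2^{-k}n=n$ requests. Block $k$ has at most $2\gamma_k^{-2-D}\le2\cdot4^{-k}n^{(2+D)/\kappa}$ points, and these bounds sum to less than $n^{(2+D)/\kappa}$.

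By Lemma 5, Markov's inequality and $\kappa\ge2$, an uninterrupted run on block $k$ exceeds its allowance with probability at most $C_1\gamma_k^{-\kappa}/(2^{-k}n)\le C_12^{-k}$. The blocks are independent, so stage $k$ is reached with probability at most $C_1^{k-1}2^{-k(k-1)/2}$.

The classifier that stage $k$ would return if uninterrupted is independent of the event that this stage is reached. Its expected excess risk is at most $C_1\gamma_k^{1+\theta}$, by Lemma 5 if $\gamma_k\le1$ and trivially otherwise. Therefore

$$\mathbb E\,\mathcal E(\hat f)\le n^{-(1+\theta)/\kappa}\sum_{k\ge1}C_1^k\,2^{k(1+\theta)-k(k-1)/2}\le Cn^{-(1+\theta)/\kappa}.\qquad\square$$

### 5.2. *The High-Probability Bound*

To obtain (2), we use the standard majority amplification. By Theorem 2, a budget of order $\varepsilon^{-\kappa/(1+\theta)}$ and a pool of order $\varepsilon^{-(2+D)/(1+\theta)}$ give expected excess risk at most $\varepsilon/32$. Since $1+\theta=1/(1-\alpha)$, these are the powers of $\varepsilon$ in (2).

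Run $K=\lceil32\ln(1/\delta)\rceil$ such copies on disjoint pools, and return their majority vote. Call a copy *good* if its excess risk is at most $\varepsilon/4$. By Markov's inequality, each copy is good with probability at least $7/8$. By Hoeffding's inequality, with probability at least $1-e^{-K/32}\ge1-\delta$, at most $K/4$ copies fail to be good. On this event, wherever the majority differs from $f^\star$, so do at least $K/4$ good copies. Its excess risk is then at most $(4/K)\cdot K\cdot\varepsilon/4=\varepsilon$.

### 5.3. *The Lower Bound*

This section is independent of the preceding ones. It supplies the half of the theorem that [11] quotes from [16]. We use Assouad's method and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$; see [19].

*Proof of Theorem 1(ii).* Set

$$\gamma=(8n)^{-1/\kappa},\quad r=(2\gamma/L)^{1/\beta},\quad w=\tfrac13\min\{1,A(L/2)^D\}^{1/d},\quad q=\lceil1/r\rceil,\quad M=\lceil\gamma^{(\theta-D)/d}\rceil .$$

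For large $n$ we have $\gamma\le1/2$, $r\le1$ and, since $\theta>0$, $M\le q$.

*The marginal.* The cubes $Q_z=2rz+[0,wr]^d$, $z\in\{1,\dots,q\}^d$, have total volume at most $2/3$. Add one more cube $Q$, at $\Delta$-distance at least $2$ from them, to bring the volume to $1$. Let $P_X$ have density $1$ on the union.

The small cubes form a product $E^d$, where $E$ consists of $q$ intervals of length $wr$. For $y\in E$ and $0<\tau\le1$, the set $E\cap[y-\tau,y+\tau]$ has length at least $w\tau/4$. Indeed, if $\tau\le4r$, the interval containing $y$ supplies this much. If $\tau>4r$, the set contains every interval whose index is within $\tau/(4r)$ of that of $y$, and there are at least $\tau/(4r)$ of these. The same bound holds for an edge of $Q$, whose length is at least $1/3$.

A Euclidean ball of radius $R\le 1$ contains the concentric cube of half-side $R/\sqrt d$, and has volume at most $(2R)^d$. So if it is centered in the support, the support fills at least a fraction $(w/(8\sqrt d))^d$ of it. By (1), the strong density assumption holds.

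*The regression functions.* Let $Z=\{1,\dots,M\}^d$. For $\omega\in\{-1,1\}^Z$, put $\eta_\omega=1$ on $Q$, and on $Q_z$ put

$$\eta_\omega=\begin{cases}\omega_z\gamma,&z\in Z,\\ \min\{1,\gamma(\|z\|_\infty-M)^\beta\},&z\notin Z.\end{cases}$$

If $\|z-z'\|_\infty=\ell\ge1$, then $Q_z$ and $Q_{z'}$ are at $\Delta$-distance at least $L(r\ell)^\beta=2\gamma\ell^\beta$, while the values on them differ by at most $\gamma+\gamma\ell^\beta$. Thus $\eta_\omega$ is $1$-Lipschitz for $\Delta$ on the support. McShane's formula [15], $x\mapsto\min\{1,\inf_{y\in\operatorname{supp}(p)}(\eta_\omega(y)+\Delta(x,y))\}$, extends it to $\mathbb R^d$ with the same property.

Since $|\eta_\omega|\ge\gamma$ on the support and $A\ge1$, the noise assumption needs checking only for $\gamma\le t<1$. For such $t$ we have $M\gamma^{1/\beta}\le2\gamma^{\theta/d}\le 2t^{\theta/d}$ and $t^{1/\beta}\le t^{\theta/d}$, so

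$$P_X(|\eta_\omega|\le t)\le(wr)^d\big(M+(t/\gamma)^{1/\beta}\big)^d\le(3w)^d(2/L)^Dt^\theta\le At^\theta .$$

Each $\omega$ therefore defines a member of $\mathcal P(\xi)$.

*The risk.* Fix $u$ and an algorithm. For $z\in Z$, let $n_z$ be the number of distinct labels it requests in $Q_z$. Let $\hat\omega_z$ be the value its output takes on most of $Q_z$ by volume, with ties resolved as $1$. Each $z$ with $\hat\omega_z\ne\omega_z$ contributes at least $\gamma(wr)^d/2$ to the excess risk.

Let $\omega'$ be $\omega$ with coordinate $z$ flipped. This changes only the law of the labels in $Q_z$. By the chain rule, the Kullback–Leibler divergence between the laws of the algorithm's observations (including any internal randomness) under $\omega$ and $\omega'$ is

$$\gamma\ln\frac{1+\gamma}{1-\gamma}\;\mathbb E_\omega n_z\le4\gamma^2\,\mathbb E_\omega n_z .$$

Pinsker's inequality gives

$$\mathbb P_\omega(\hat\omega_z\ne\omega_z)+\mathbb P_{\omega'}(\hat\omega_z\ne\omega'_z)\ge1-\sqrt{2\gamma^2\,\mathbb E_\omega n_z}.$$

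Average over $\omega$ and $z$. By Jensen's inequality and $\sum_zn_z\le n$, the right side averages to at least

$$1-\sqrt{2\gamma^2n/M^d}\ge1-\sqrt{2n\gamma^\kappa}=\tfrac12 .$$

Hence, for some $\omega$, the expected number of $z$ with $\hat\omega_z\ne\omega_z$ is at least $M^d/4$. For this $\omega$, the expected excess risk is at least

$$\tfrac18\gamma M^d(wr)^d\ge\tfrac18w^d(2/L)^D\gamma^{1+\theta}=c\,n^{-(1+\theta)/\kappa}.\qquad\square$$

For background on disagreement-based methods and on lower bounds in active learning, see [10].
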